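\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Online Selection over Time:\\ The Optimal Guarantee over All Horizons and the Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{prophet inequality over time} problem (POT), a decision-maker sees $n$ independent non-negative values in sequence. She chooses for how many periods to hold a value, and she misses whatever arrives in the meantime. For IID values, Perez-Salazar and Verdugo described the optimal competitive ratio $\gamma_n$ of each horizon by a convex program, and their limit analysis led to a constant $\gamma^*$ with numerical value $\approx0.6094$. The best guarantee known to hold for all horizons remained $(1+e^{-2})/2\approx0.567$.

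We prove that $\gamma_n$ is strictly decreasing and converges to $\gamma^*$. Hence $\gamma^*$ is attainable for every $n$ in the IID setting, and it is the exact worst-case ratio. We also prove that $\gamma_n=\gamma^*+\kappa/\sqrt n+O(1/n)$ and identify the constant $\kappa>0$; in the classic IID prophet inequality the corresponding gap has order $1/n$. Finally, for independent, non-identical values in uniformly random order, we obtain the ratio $0.603$ for every $n$. If their distributions are continuous, one threshold still attains the tight constant $(1+e^{-2})/2$.
\end{abstract}

\section{Introduction}

A prophet inequality compares an online decision-maker, who knows only the distributions of $n$ independent non-negative values, with a prophet who knows their realizations. When one value is to be selected, the best competitive ratio is $1/2$ in general \citep{KS,SC} and about $0.745$ for independent and identically distributed (IID) values \citep{HK,Kertz,CFHOV}.

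We study the \emph{prophet inequality over time} (POT) of \citet{APS}, which models a good that is lent rather than sold. One value arrives in each of $n$ periods. If the decision-maker is free, she commits to the current value for a number of periods of her choice. She collects it in each of these periods and can take nothing else until they end. The prophet collects, in every period, the largest value that has appeared so far. Let $\gamma_n$ be the best ratio between the two expected rewards that can be guaranteed for $n$ IID values. The \emph{worst-case competitive ratio} of the problem is $\gamma=\inf_n\gamma_n$.

\citet{APS} proved that $0.396\le\gamma\le(\sqrt5-1)/2$, and gave a policy with ratio $0.598$ as $n\to\infty$. \citet{PSV} showed that the tight ratio of single-threshold algorithms is $(1+e^{-2})/2$, so that $\gamma\ge0.567$. Their main theorem characterizes each $\gamma_n$ by a convex program in $n-1$ variables. By passing to the limit in its optimality conditions, with the convergence of the rescaled solutions taken as given, they arrived at the system
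\begin{equation}\label{eq:psv}
\frac{\mathrm d}{\mathrm dt}\,h(-\ln y(t))=(1+\varepsilon)\,t\exp\Big(\int_t^1\ln y(s)\dd s\Big)\ \text{ on }(0,1),\qquad y(0)=0,\quad y(1)=1,
\end{equation}
where $h(u)=\int_0^1te^{-tu}\dd t$. Their numerical solution gives $1/(1+\varepsilon)\approx0.6094$. These results do not determine $\gamma$, because some finite horizon could be harder than the limit. They also give no bound on the distance from $\gamma_n$ to the limit.

\subsection{Our Contribution and Results}

We settle both questions, and then remove the assumption of identical distributions at a small cost. All distributions are known and have finite mean.

\medskip\noindent{\bf The optimal guarantee over all horizons.}
We prove that $\gamma_{n+1}<\gamma_n$ for every $n\ge1$ (Theorem~\ref{thm:mono}). We also prove that \eqref{eq:psv} has a continuous solution for exactly one $\varepsilon$, and that $\gamma_n$ tends to $\gamma^*=1/(1+\varepsilon)$. Therefore
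\[
\gamma=\gamma^*,\qquad\text{and}\qquad\gamma_n>\gamma^*\ \text{ for every }n.
\]
Monotonicity does not follow by padding an instance with zeros, since this destroys the IID property. Instead, we express $1/\gamma_n$ as the least mass of a dual certificate, and we transport a certificate from horizon $n+1$ to horizon $n$.

\medskip\noindent{\bf A sharp rate of convergence.}
In the IID setting, Theorem~\ref{thm:rate} gives
\[
\gamma_n=\gamma^*+\frac{\kappa}{\sqrt n}+O\Big(\frac1n\Big),
\]
where $\kappa>0$ is determined by a linear differential equation. The exponent comes from a free boundary: the solution of \eqref{eq:psv} vanishes on an interval $[0,a]$ with $a>0$. Correspondingly, the limiting hard instance contains a positive value that is available at every moment. With $n$ periods, this value must arrive with some probability $q$. The decision-maker then gains order $q$ per period while she waits, and the prophet loses order $1/(nq)$ per period. The two effects balance at $q\asymp n^{-1/2}$.

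\medskip\noindent{\bf Non-identical distributions in random order.}
Suppose that the values are independent, have arbitrary distributions, and arrive in a uniformly random order, which is the same for the decision-maker and the prophet. We give a $0.603$-competitive policy for every $n$ (Theorem~\ref{thm:ro}). No constant above $\gamma^*$ is possible, since the model contains the IID one; we do not determine its exact constant. For continuous distributions, we also extend the tight single-threshold ratio of \citet{PSV} to this model.

\medskip
Table~\ref{tab:summary} compares these results with earlier ones. The decimal $0.6094$ is the numerical evaluation of \citet{PSV}. We do not certify it, and none of our proofs uses it. The proved enclosure is $0.603\le\gamma^*\le(\sqrt5-1)/2$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
&\citet{PSV}&This paper\\ \hline\hline
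IID, guarantee for all $n$&$0.567$&$\gamma^*\approx0.6094$ (optimal)\\
IID, dependence on $n$&a convex program for each $n$&decreasing, $\gamma_n-\gamma^*\sim\kappa/\sqrt n$\\ \hline
Random order, all $n$&--&$0.603$\\
Random order, one threshold&--&$(1+e^{-2})/2$ (optimal)\\ \hline
\end{tabular}
\caption{Competitive ratios for POT. The last row assumes continuous distributions.}\label{tab:summary}
\end{table}

\subsection{Related Work}

The closest works are \citet{APS} and \citet{PSV}. From the first we take the structure of the optimal policy. Its three-point hard instance already combines a rare large value with an atom of probability $1/\sqrt n$, and our instance keeps both features. From the second we take the system \eqref{eq:psv} and the idea of cutting the value axis at the optimal thresholds, which goes back to \citet{HK}. \citet{CO} obtained the ratio $1/2$ for POT with non-identical values in a fixed order, and \citet{Disser} studied a cost-minimization version.

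For the classic IID problem, \citet{Kertz} found the limit of the optimal ratios by conjugate duality, and \citet{Allaart} treated Poisson arrivals. \citet{Li} recently showed that these ratios converge at rate $1/n$ with an explicit leading constant. Linear programming duality is a known route to tight prophet inequalities \citep{JMZ,PST}, and our certificates are an instance of that approach.

Selecting one value in random order is the prophet secretary problem of \citet{EHLM}, whose sharp constant is the subject of \citet{Singhal}. In Section~\ref{sec:ro} we use the uniform arrival times and the split into revenue and surplus that are standard there, as in \citet{EHKS}. That paper and \citet{AM} show that tight IID guarantees for a static threshold persist in random order. Theorem~\ref{thm:ro}(ii) is the analogue for POT.

\section{Preliminaries}\label{sec:prelim}

Let $X\ge0$ have distribution $F$, mean $\mu\in(0,\infty)$ and tail $v(z)=1-F(z)$. The prophet's value is
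\[
E_n(F)=\int_0^\infty g_n(v(z))\dd z,\qquad g_n(v)=n-\sum_{\ell=1}^n(1-v)^\ell .
\]
The function $g_n$ is concave with $g_n(0)=0$ and $g_n'(0)=\binom{n+1}2$, so $E_n(F)\le\binom{n+1}2\mu$. The optimal online values $G_j=G_j(F)$ satisfy $G_0=0$ and
\begin{equation}\label{eq:dp}
G_{j+1}=\mu+\EE[\max\{G_j,jX\}],
\end{equation}
and the thresholds $\tau_0=0$, $\tau_j=G_j/j$ are non-decreasing in $j$. For both facts, see \citet[Theorem~1 and its proof]{APS} and \citet[Sections~2 and~4.2]{PSV}. We write
\[
L_n=1/\gamma_n=\sup_F E_n(F)/G_n(F).
\]

For $\nu=(\nu_0,\dots,\nu_{n-1})\in\RR_+^n$ and $k\in\{1,\dots,n\}$, define the mass $|\nu|=\sum_j\nu_j$ and
\[
A_k(\nu)=\sum_{j\ge k}j\,\nu_j,\qquad
B_k(\nu)=\sum_{j}(n-j)\,\nu_j+\sum_{j<k}\Big[\binom k2-\binom j2\Big]\nu_j .
\]
The horizon in these formulas is always the length of the vector. We call $\nu$ an \emph{$n$-certificate} if
\begin{equation}\label{eq:cert}
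A_k(\nu)+vB_k(\nu)\ge g_n(v)\qquad\text{for all }k\in\{1,\dots,n\}\text{ and }v\in[0,1].
\end{equation}
The next two lemmas give upper and lower bounds on $L_n$, respectively.

\begin{lemma}\label{lem:rep}
Given $F$, let $k(z)$ be the number of $i\in\{0,\dots,n-1\}$ with $\tau_i\le z$. Then $k(z)=1$ for $0\le z<\mu$, and every $\nu\in\RR_+^n$ satisfies
\[
|\nu|\,G_n(F)=\int_0^\infty\big(A_{k(z)}(\nu)+v(z)B_{k(z)}(\nu)\big)\dd z .
\]
\end{lemma}

\begin{proof}
The first claim holds because $\tau_1=\mu$. Since $\tau_i\le z$ if and only if $i<k(z)$, summing \eqref{eq:dp} from $j$ to $n-1$ gives
\[
G_n=j\tau_j+(n-j)\mu+\sum_{i=j}^{n-1}i\int_{\tau_i}^\infty v
=\int_0^\infty\Big[j\mathbf 1_{\{j\ge k(z)\}}+v(z)\Big(n-j+\sum_{j\le i<k(z)}i\Big)\Big]\dd z .
\]
Multiply by $\nu_j$ and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $v:[0,\infty)\to[0,1]$ be integrable, not necessarily monotone, and let $r(t)=\int_t^\infty v$. For any $T_0,\dots,T_{n-1}\ge0$,
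\[
\int_0^\infty g_n(v(z))\dd z\le L_n\max_{0\le j<n}W_j,\qquad\text{where }\ W_j=jT_j+(n-j)r(0)+\sum_{i=j}^{n-1}i\,r(T_i).
\]
\end{lemma}

\begin{proof}
We may assume $r(0)>0$. Let the tail of $F$ be the decreasing rearrangement of $v$. Then $E_n(F)=\int g_n(v)$, $\mu=r(0)$ and $\EE[(X-t)_+]\le r(t)$. Let $j<n$ be the largest index with $G_j\le jT_j$; the index $0$ has this property. By \eqref{eq:dp}, we have $G_{j+1}\le jT_j+r(0)+jr(T_j)$, and $G_{i+1}\le G_i+r(0)+ir(T_i)$ for $j<i<n$. Hence $G_n\le W_j$.
\end{proof}

\begin{proposition}\label{prop:dual}
$L_n$ is the minimum mass of an $n$-certificate.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rep}, every certificate has mass at least $L_n$. Conversely, fix finitely many pairs $(k,v)$ and a probability vector on them. Starting from $0$, lay down consecutive intervals with these probabilities as lengths, in increasing order of $k$. Let $v(z)$ be the corresponding $v$ on each interval and zero afterwards. Let $T_j$ be the total probability of the pairs with $k\le j$. Then $W_j$ is the average of $A_k(e_j)+vB_k(e_j)$, where $e_j$ is the $j$-th unit vector. By Lemma~\ref{lem:test}, some vector $L_ne_j$ satisfies the average of the chosen constraints \eqref{eq:cert}.

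This holds for every probability vector. By the minimax theorem for matrix games, some $\nu\ge0$ of mass $L_n$ satisfies all the chosen constraints. By compactness, some such $\nu$ satisfies every constraint.
\end{proof}

\section{Monotonicity of the Optimal Ratio}\label{sec:mono}

In this section, we show that each additional period makes the IID problem strictly harder.

\begin{theorem}\label{thm:mono}
For every $n\ge1$, we have $\gamma_{n+1}<\gamma_n$.
\end{theorem}

Fix an $(n+1)$-certificate $\nu=(\nu_0,\dots,\nu_n)$ of mass $\Lambda=L_{n+1}$, and put $\varepsilon=\Lambda-1$. We have $A_{n+1}(\nu)=0$ and $B_{n+1}(\nu)=\sum_j[\binom{n+2}2-\binom{j+1}2]\nu_j$. Letting $v\downarrow0$ in the constraint $k=n+1$ therefore gives
\begin{equation}\label{eq:top}
\sum_jj(j+1)\nu_j\le\varepsilon(n+1)(n+2).
\end{equation}
If $\varepsilon=0$, then $\nu=e_0$, and the constraint $k=1$ reads $(n+1)v\ge g_{n+1}(v)$, which fails for small $v$. Thus $\varepsilon>0$. As $L_1=1$, this settles $n=1$, and from now on $n\ge2$.

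\paragraph{Transporting the certificate.}
Define $\tilde\nu\in\RR_+^n$ by moving the fraction $j/n$ of the mass at each index $j$ to the index $j-1$:
\[
\tilde\nu_j=\Big(1-\frac jn\Big)\nu_j+\frac{j+1}n\,\nu_{j+1},\qquad0\le j<n.
\]
Then $|\tilde\nu|=\Lambda$. Put
\[
M_k=\Lambda-\sum_{j<k}\frac{j(n-j)}{n(n+1)}\,\nu_j,\qquad M=M_n .
\]
Note that $\Lambda=M_1\ge M_k\ge M\ge3\Lambda/4$ for $1\le k\le n$. The first lemma below bounds the slack of $\tilde\nu$ in each constraint. The second shows that the slack at $k=1$ covers any deficit at the other indices.

\begin{lemma}\label{lem:transport}
For $1\le k\le n$ and $v\in[0,1]$, we have $A_k(\tilde\nu)+vB_k(\tilde\nu)\ge g_n(v)+v(M_k-1)$.
\end{lemma}

\begin{lemma}\label{lem:phi}
The function $\phi(v)=A_1(\tilde\nu)+vB_1(\tilde\nu)-g_n(v)+(1-v)(M-1)$ is strictly positive on $[0,1]$.
\end{lemma}

We prove the theorem first and defer the lemmas to Subsection~\ref{sub:lemmas}.

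\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $c=\min\phi>0$, and take any $F$. Apply Lemma~\ref{lem:rep} to $\tilde\nu$, and use Lemma~\ref{lem:transport} for $z\ge\mu$. Since $\int_\mu^\infty v=\int_0^\mu(1-v)$, we obtain
\begin{align*}
\Lambda G_n(F)-E_n(F)&\ge\int_0^\mu\big[A_1(\tilde\nu)+v(z)B_1(\tilde\nu)-g_n(v(z))\big]\dd z+(M-1)\int_\mu^\infty v(z)\dd z\\
&=\int_0^\mu\phi(v(z))\dd z\ \ge\ c\mu\ \ge\ c\,E_n(F)\Big/\binom{n+1}2 .
\end{align*}
The constant $c$ does not depend on $F$, so $L_n<\Lambda=L_{n+1}$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:transport} and Lemma~\ref{lem:phi}}\label{sub:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Consider the convex combination $\bar A=\frac{n-k}{n-1}A_k(\nu)+\frac{k-1}{n-1}A_{k+1}(\nu)$, and define $\bar B$ in the same way. We claim that
\begin{equation}\label{eq:ident}
A_k(\tilde\nu)=\frac{n-1}n\bar A,\qquad B_k(\tilde\nu)=\frac{n-1}{n+1}\bar B-\frac{n-1}{n(n+1)}\bar A+M_k .
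\end{equation}
All terms are linear in $\nu$, so it suffices to check $\nu=e_j$. If $j\ge k$, put $m=j$ when $j>k$, and $m=k(n-k)/(n-1)$ when $j=k$. Then
\[
\bar A=m,\quad\bar B=n+1-m,\quad A_k(\tilde\nu)=\tfrac{n-1}nm,\quad B_k(\tilde\nu)=n-\tfrac{n-1}nm,\quad M_k=1.
\]
If $j<k$, then $\bar A=A_k(\tilde\nu)=0$, $M_k=1-\frac{j(n-j)}{n(n+1)}$, and
\[
\bar B=n+1-j+\frac{n+1}{n-1}\binom k2-\binom j2,\qquad B_k(\tilde\nu)=n-\frac{n-1}nj+\binom k2-\frac{n-2}n\binom j2 .
\]
In both cases \eqref{eq:ident} follows by substitution.

Let $v'=nv/(n+1-v)\in[0,1]$. Since $\nu$ is a certificate, $\bar A+v'\bar B\ge g_{n+1}(v')$. By \eqref{eq:ident},
\[
A_k(\tilde\nu)+vB_k(\tilde\nu)=\frac{(n-1)(n+1-v)}{n(n+1)}\,(\bar A+v'\bar B)+vM_k .
\]
It remains to show that
\begin{equation}\label{eq:odds}
\frac{(n-1)(n+1-v)}{n(n+1)}\,g_{n+1}(v')\ge g_n(v)-v .
\end{equation}
By continuity, assume $v<1$ and write $v=s/(1+s)$. Then $v'=s'/(1+s')$ with $s'=ns/(n+1)$, and $(1+s)\frac{n+1-v}{n+1}=1+s'$. Summing a geometric series gives
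\[
(1+s)g_n(v)=ns+(n-1)I_n(s),\qquad I_n(s)=\int_0^1\big(1-(1+ts)^{-n}\big)\dd t .
\]
After multiplication by $1+s$, the two sides of \eqref{eq:odds} become $(n-1)(s+I_{n+1}(s'))$ and $(n-1)(s+I_n(s))$. Finally, $(1+ts')^{n+1}\ge(1+ts)^n$, because $(1+b/m)^m$ is non-decreasing in $m$ for $b=nts$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Suppose first that $M\ge1$. Lemma~\ref{lem:transport} with $k=1$ gives $\phi(v)\ge v\varepsilon$. Moreover,
\[
\phi(0)=\varepsilon+\sum_{j\ge1}j\nu_j\Big(\frac{n-1}n-\frac{n-j}{n(n+1)}\Big)\ge\varepsilon,
\]
so the lemma holds in this case.

Now suppose that $M<1$. Then $\Lambda<4/3$. Also $n\ge3$, since for $n=2$ inequality \eqref{eq:top} gives $M=\Lambda-\nu_1/6\ge1$. Put $m=\sum_jj\nu_j/\Lambda$ and $d=\Lambda(n-m)$. Jensen's inequality and \eqref{eq:top} give $m(m+1)<(n+1)(n+2)/4$, so $m<(n+1)/2$. By Jensen's inequality again,
\[
M\ge\Lambda-\frac{md}{n(n+1)}>\Lambda-\frac d{2n}.
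\]
We have $A_1(\tilde\nu)+B_1(\tilde\nu)=n\Lambda$ and $B_1(\tilde\nu)=\Lambda+\frac{n-1}nd$. Consequently,
\begin{equation}\label{eq:phi}
\phi(1-t)=n\varepsilon+\sum_{\ell=2}^nt^\ell-t\,\big(B_1(\tilde\nu)-M\big),\qquad B_1(\tilde\nu)-M<\Big(1-\frac1{2n}\Big)d .
\end{equation}

Since $0<n\varepsilon<\binom n2$, there is $y\in(0,1)$ with $\sum_{\ell=2}^n(\ell-1)y^\ell=n\varepsilon$. Put $\beta=\sum_{\ell=2}^n\ell y^{\ell-1}$ and $\sigma=\sum_{\ell=1}^ny^\ell$. Bounding each $t^\ell$ below by its tangent at $y$ gives
\begin{equation}\label{eq:tangent}
n\varepsilon+\sum_{\ell=2}^nt^\ell\ge\beta t\quad\text{for }t\in[0,1],\qquad\text{with equality at }t=y .
\end{equation}
As $\phi(1)=n\varepsilon>0$, by \eqref{eq:phi} and \eqref{eq:tangent} it suffices to prove that $(1-\frac1{2n})d\le\beta$.

The constraint of $\nu$ with $k=1$ and $v=1-y$ reads $y(\Lambda+d)\le(n+1)\varepsilon+\sum_{\ell=1}^{n+1}y^\ell$. Using the equality in \eqref{eq:tangent}, we get
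\[
d\le\beta+\frac{1-y}y\,\varepsilon+y^n=\beta+\frac\sigma n .
\]
The last step uses $n\varepsilon(1-y)/y=\sum_{\ell=1}^{n-1}y^\ell-(n-1)y^n$. Next, since $y<1$ and $n\ge3$,
\[
\beta-\Big(2-\frac1n\Big)\sigma=\sum_{\ell=1}^{n-1}\Big(\ell-1+\frac1n\Big)y^\ell-\Big(2-\frac1n\Big)y^n\ge\Big[\binom{n-1}2-1\Big]y^n\ge0 .
\]
Hence $(1-\frac1{2n})d\le\beta-\frac1{2n}\big[\beta-(2-\frac1n)\sigma\big]\le\beta$.
\end{proof}

\section{The Limit and the Rate of Convergence}\label{sec:rate}

In this section, we determine $L_n$ up to an error $O(1/n)$. We first put the limit system in a form suited to estimates. We then build a hard instance and a matching certificate from its solution.

\paragraph{The limiting benchmark.}
Let $g(u)=\int_0^1(1-e^{-tu})\dd t=1-(1-e^{-u})/u$, so that $g'=h$. For $v\in[0,1]$,
\begin{equation}\label{eq:gn}
n\,g(nv)\le g_n(v)\le(n+2)\,g(nv).
\end{equation}
The first bound follows from $(1-v)^\ell\le\int_{\ell-1}^\ell e^{-tv}\dd t$. For the second, we have $g_n(v)=n-\frac{1-v}v(1-(1-v)^n)\le ng(nv)+1-e^{-nv}$, and $1-e^{-u}\le2g(u)$ by concavity of the integrand in $t$.

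The map $u\mapsto1-g(u)+uh(u)=2(1-e^{-u})/u-e^{-u}$ has derivative $uh'(u)<0$ and decreases from $1$ to $0$. Let $u(w)$, $0<w\le1$, be its inverse. Put $\psi(w)=h(u(w))$ and $\psi(0)=0$. Then $\psi'=1/u$ and $\psi(1)=1/2$. Since $g$ is concave,
\begin{equation}\label{eq:gtan}
g(\lambda)\le1-w+\lambda\psi(w)\quad\text{for all }\lambda\ge0,\qquad\text{with equality at }\lambda=u(w).
\end{equation}
The explicit formulas give $u(w)\le2/w$, and, as $w\to0$, $u(w)\sim2/w$ and $\psi(w)=w^2/4+O(w^3)$. In particular, $\chi(w)=\psi'(w)/w$ is bounded on $(0,1/2]$ and integrable on $(0,1)$.

\paragraph{The limit system.}
The next proposition defines the constants in our expansion. Its proof is in Appendix~\ref{app:ode}.

\begin{proposition}\label{prop:ode}
\begin{enumerate}
\item[(i)] There is a unique pair of continuous functions $x>0$ and $S$ on $[0,1]$ such that
\begin{equation}\label{eq:ode}
S'=\frac1x,\qquad xx'=\frac{\psi'}S\qquad\text{on }(0,1),
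\end{equation}
with $S(0)=0$ and $x(1)=1$. Put $a=x(0)$ and $L=S(1)$. Then $0<a<1<L$, $0<x'\le\chi$ and $S(w)\ge w$.
\item[(ii)] There is a unique pair of continuous functions $V,R$ on $[0,1]$ such that
\begin{equation}\label{eq:lin}
V'=\frac{\psi'R}S,\qquad(SR)'=\frac V{x^3},\qquad V(0)=a .
\end{equation}
They satisfy $V\ge a$, $R>0$ and $R(0)=1/a$. The function $\theta=V/x$ increases strictly from $1$ to $\rho:=V(1)$, with $\theta'=O(\chi)$, and $R'=-u\theta'$.
\item[(iii)] With the conventions $h(\infty)=e^{-\infty}=0$, system \eqref{eq:psv} has a continuous solution $y:[0,1]\to[0,1]$ if and only if $1+\varepsilon=L$. This solution vanishes exactly on $[0,a]$.
\end{enumerate}
\end{proposition}

Thus $\gamma^*=1/L$. Our main result is the following.

\begin{theorem}\label{thm:rate}
The worst-case competitive ratio of POT with IID values is $\gamma=\gamma^*$, and $\gamma_n>\gamma^*$ for every $n$. As $n\to\infty$,
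\[
\gamma_n=\gamma^*+\frac\kappa{\sqrt n}+O\Big(\frac1n\Big),\qquad\kappa=\frac{2\sqrt{L-1}}{\rho L^2}>0 .
\]
\end{theorem}

Put $\delta_n=2\sqrt{L-1}/(\rho\sqrt n)$. The theorem rests on two bounds, proved in the next two subsections.

\begin{lemma}\label{lem:hard}
$L_n\ge L-\delta_n-O(1/n)$.
\end{lemma}

\begin{lemma}\label{lem:match}
$L_n\le L-\delta_n+O(1/n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Taking reciprocals in the two lemmas gives the expansion. In particular, $\gamma_n\to\gamma^*$. The other claims then follow from Theorem~\ref{thm:mono}.
\end{proof}

\subsection{A Hard Instance}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $q=1/\sqrt{(L-1)n}$. For large $n$ and large $Z$, define
\[
v(z)=\begin{cases}
q&0\le z\le q+1,\\
\min\{q,u(w)/n\}&z=q+\theta(w),\ 0<w\le1,\\
R(1)/(nZ)&q+\rho<z\le q+\rho+Z,
\end{cases}
\]
and $v=0$ afterwards. We apply Lemma~\ref{lem:test}. None of the error terms below depends on $Z$.

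We first bound $W_j$. Since $R'=-u\theta'$, we have $r(q+\theta(w))\le R(w)/n$, and hence $r(0)\le q+O(1/n)$. Let $\omega(t)=0$ on $[0,a]$ and $\omega(t)=x^{-1}(t)$ on $[a,1]$. Put
\[
\Phi(t)=t\,\theta(\omega(t)),\qquad T_j=q+\theta(\omega(j/n)).
\]
For $t>a$ we have $\Phi=V\circ\omega$, so $\Phi'(t)=tR(\omega(t))$ by \eqref{eq:ode} and \eqref{eq:lin}. For $t<a$ we have $\Phi'(t)=1\ge tR(0)$. As $R\circ\omega$ is positive and non-increasing,
\[
\sum_{i=j}^{n-1}i\,r(T_i)\le\sum_{i=j}^{n-1}\frac inR\Big(\omega\Big(\frac in\Big)\Big)\le R(0)+n\int_{j/n}^1tR(\omega(t))\dd t\le R(0)+n\big(\rho-\Phi(j/n)\big).
\]
Together with $jT_j=jq+n\Phi(j/n)$, this gives $W_j\le n(\rho+q)+O(1)$ uniformly in $j$.

We turn to the prophet. By \eqref{eq:ode}, \eqref{eq:lin} and the equality in \eqref{eq:gtan},
\[
\big[SV+(1-w)\theta-\psi R\big]'=(1-w+u\psi)\,\theta'=g(u)\,\theta' .
\]
Integrating over $[0,1]$ yields
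\begin{equation}\label{eq:prophet}
1+\int_0^1g(u)\,\theta'\dd w+\frac{R(1)}2=L\rho .
\end{equation}
By \eqref{eq:gn},
\[
\frac1n\int_0^\infty g_n(v(z))\dd z\ge(1+q)\,g(nq)+\int_0^1g(\min\{nq,u\})\,\theta'\dd w+Z\,g\big(R(1)/Z\big).
\]
The last term tends to $R(1)/2$ as $Z\to\infty$. Since $g(nq)\ge1-1/(nq)$, the first term is at least $1+q-1/(nq)-1/n$. The truncation in the middle term lowers $g$ by at most $1/(nq)$. It acts only for $w<2/(nq)$, where $\theta'$ is bounded, so it costs $O((nq)^{-2})=O(1/n)$. Lemma~\ref{lem:test} and \eqref{eq:prophet} now give
\[
L_n\ge\frac{L\rho+q-1/(nq)}{\rho+q}-O\Big(\frac1n\Big)\ge L-\frac{(L-1)q+1/(nq)}\rho-O\Big(\frac1n\Big)=L-\delta_n-O\Big(\frac1n\Big).\qedhere
\]
\end{proof}

\subsection{A Matching Certificate}

For a finite measure $\nu$ on $[0,1]$, the continuous counterparts of $A_k$ and $B_k$ are
\begin{equation}\label{eq:AB}
A(t)=\int_{[t,1]}s\dd\nu(s),\qquad B(t)=\frac12\int(t^2-s^2)_+\dd\nu(s)=\int_0^ts\,\nu([0,s])\dd s .
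\end{equation}
The term $\sum_j(n-j)\nu_j$ of $B_k$, which accounts for the rewards collected while waiting, has no counterpart here. We use it to replace the part of the solution near $w=0$. The next lemma measures the mass that this saves. Its proof is in Appendix~\ref{app:ode}.

\begin{lemma}\label{lem:perturb}
For every sufficiently small $\delta>0$, there are $0<w_\delta\le\rho\delta+O(\delta^2)$ and a solution $(\tilde x,\tilde S)$ of the equations \eqref{eq:ode} on $[w_\delta,1]$ such that
\[
\tilde x(1)=1,\qquad\tilde S(1)=L-\delta,\qquad\tilde S(w_\delta)=\delta^2,\qquad\tilde x\ge a/2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $\delta=\delta_n-c/n$, where the constant $c$ is fixed below and $n$ is large. Let $\nu$ be the measure on $[\tilde x(w_\delta),1]\subseteq[a/2,1]$ with $\nu([0,\tilde x(w)])=\tilde S(w)$. Its mass is $L-\delta$. Its only atom is at the left endpoint and has mass $\delta^2$.

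By \eqref{eq:ode}, at $t=\tilde x(w)$ we have $A(t)\ge1-w$ and $B(t)=\psi(w)-\psi(w_\delta)$. For $t<\tilde x(w_\delta)$, the same holds with $w=w_\delta$. So \eqref{eq:gtan} gives
\begin{equation}\label{eq:contcert}
A(t)+\lambda\big(B(t)+\psi(w_\delta)\big)\ge g(\lambda)\qquad\text{for all }t\in[0,1]\text{ and }\lambda\ge0 .
\end{equation}
Also $\int s\dd\nu\le1+\delta^2$, so $\int(1-s)\dd\nu\ge L-1-2\delta_n$. On the other hand,
\[
n\psi(w_\delta)\le\frac{n\rho^2\delta^2}4+O(n\delta^3)\le L-1-\frac{c\rho^2}4\,\delta_n+O(\delta_n),
\]
where the implied constants do not depend on $c$. We can therefore fix $c$ so that
\begin{equation}\label{eq:wait}
\int(1-s)\dd\nu\ge n\psi(w_\delta)\qquad\text{for all large }n .
\end{equation}

Define $\hat\nu_j=\nu([j/n,(j+1)/n))$ for $0\le j<n$, and let $\zeta=1-2/(an)$. We have $\lfloor b\rfloor\ge\zeta b$ for $b\ge an/2$. Hence $A_k(\hat\nu)\ge\zeta nA(k/n)$. Since $\binom k2-\binom j2=\int_j^k\lfloor b\rfloor\dd b$, inequality \eqref{eq:wait} gives
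\[
B_k(\hat\nu)\ge n\int(1-s)\dd\nu+\int_{[0,k/n)}\int_{ns}^k\zeta b\dd b\dd\nu(s)\ge\zeta n^2\big(\psi(w_\delta)+B(k/n)\big).
\]
By \eqref{eq:contcert} with $\lambda=nv$, and then \eqref{eq:gn},
\[
A_k(\hat\nu)+vB_k(\hat\nu)\ge\zeta n\,g(nv)\ge\frac{\zeta n}{n+2}\,g_n(v).
\]
Thus $\frac{n+2}{\zeta n}\hat\nu$ is an $n$-certificate of mass $L-\delta_n+O(1/n)$, and Proposition~\ref{prop:dual} completes the proof.
\end{proof}

\section{Guarantees for Non-Identical Distributions in Random Order}\label{sec:ro}

In this section, $X_1,\dots,X_n$ are independent, non-negative and integrable. They arrive one per period, in a uniformly random order independent of the values. The benchmark $\mathrm{OPT}$ is the expected sum of the running maxima in this order. A single-threshold algorithm commits until the end to the first value above a fixed number, and holds each earlier value for one period.

\begin{theorem}\label{thm:ro}
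In the random order model, the following hold for every $n$.
\begin{enumerate}
\item[(i)] Some online policy has expected reward at least $0.603\cdot\mathrm{OPT}$.
\item[(ii)] If the distributions are continuous, some single-threshold algorithm has expected reward at least $\frac{1+e^{-2}}2\,\mathrm{OPT}$.
\end{enumerate}
\end{theorem}

The constant in (ii) cannot be improved, since \citet[Theorem~1]{PSV} show that it is the worst-case ratio of single-threshold algorithms already for IID values.

Let $N_z$ be the number of values above $z$, and let $r(z)=\sum_i\EE[(X_i-z)_+]=\int_z^\infty\EE[N_y]\dd y$. Given $N_z\ge1$, the first value above $z$ has expected position $(n+1)/(N_z+1)$. Therefore
\begin{equation}\label{eq:opt}
\mathrm{OPT}=(n+1)\int_0^\infty\EE\Big[\frac{N_z}{N_z+1}\Big]\dd z .
\end{equation}
The next lemma passes to continuous time with the same factor $n+1$, so nothing is lost at short horizons.

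\begin{lemma}\label{lem:clock}
Let $\vartheta:[0,1]\to\RR_+$ be continuous, and put $p(t)=\prod_i\big(1-\int_t^1\Pr(X_i>\vartheta(s))\dd s\big)$. Some policy has expected reward at least
\[
(n+1)\Big[\int_0^1t\,\vartheta(t)\dd p(t)+\int_0^1t\,p(t)\,r(\vartheta(t))\dd t\Big].
\]
If $\vartheta$ is constant, this policy is a single-threshold algorithm.
\end{lemma}

\begin{proof}
The policy draws $n+1$ independent uniform numbers in $[0,1]$ and sorts them as $\xi_1>\dots>\xi_{n+1}$. Let $Y_k$ be the $k$-th arriving value. At the first $k$ with $Y_k>\vartheta(\xi_k)$, the policy commits until the end and earns $(n+1-k)Y_k$. It holds each earlier value for one period.

The density of $(\xi_1,\dots,\xi_k)$ is $\frac{(n+1)!}{(n+1-k)!}\xi_k^{n+1-k}$. Multiplied by $n+1-k$, this equals $(n+1)\xi_k$ times the density of the $k$ largest of $n$ uniform numbers. So the expected reward is at least $n+1$ times that of the following process. Each item $i$ has an independent uniform clock $U_i$, and is \emph{eligible} if $X_i>\vartheta(U_i)$. The eligible item with the largest clock, if any, is selected and pays $U_iX_i$.

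In this process, $p(t)$ is the probability that no eligible item has a clock above $t$. Split the payment as $U_i\vartheta(U_i)+U_i(X_i-\vartheta(U_i))$. The first part has mean $\int t\vartheta\dd p$. The event that no item other than $i$ is eligible with a clock above $t$ is independent of $(U_i,X_i)$ and has probability at least $p(t)$. So the second part has mean at least $\int tp(t)r(\vartheta(t))\dd t$.
\end{proof}

In view of \eqref{eq:opt}, a certificate now has to dominate $m/(m+1)$ at the integers.

\begin{lemma}\label{lem:rocert}
There is an atomless measure $\nu$ on $[0,1]$, of mass less than $1.6746$, whose functions \eqref{eq:AB} satisfy $A(t)+mB(t)\ge1.01\,m/(m+1)$ for all $t\in[0,1]$ and all integers $m\ge0$.
\end{lemma}

\begin{proof}
Let $(t_5,t_4,t_3,t_2,t_1)=(0.54,\,0.575,\,0.635,\,0.74,\,1)$. Define the continuous function $\Sigma(t)=\nu([0,t])$ by $\Sigma(t)=4(t-0.35)_+$ on $[0,t_5]$, and by $\Sigma'=m\Sigma$ on $(t_{m+1},t_m)$ for $m=4,3,2,1$.

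For $0\le y\le0.19$, we have $A(0.35+y)=A(0)-1.4y-2y^2$ and $B(0.35+y)=0.7y^2+\frac43y^3$. Across $[t_{m+1},t_m]$, the function $A$ falls by the increment of $(t-1/m)\Sigma(t)$, and $B$ rises by $1/m$ times that increment. With $A(1)=0$, we obtain the following values, where $A$ and $B$ are rounded down.
\[
\begin{array}{c|cccccc}
t&0.35&t_5&t_4&t_3&t_2&t_1\\ \hline
\Sigma&0&0.76&0.76e^{0.14}&0.76e^{0.32}&0.76e^{0.53}&0.76e^{0.79}\\
A&1.0106&0.6724&0.6087&0.5043&0.3357&0\\
B&0&0.0344&0.0503&0.0851&0.1694&0.5051
\end{array}
\]
The mass is $0.76e^{0.79}<1.6746$, and the case $m=0$ is trivial.

We have $(A+mB)'=t(m\Sigma-\Sigma')$. The ratio $\Sigma'/\Sigma$ is non-increasing on $(0.35,1)$ and exceeds $5$ before $t_5$. So for $1\le m\le5$, the minimum of $A+mB$ is attained at $t_m$. The five minima are at least $0.5051$, $0.6745$, $0.7596$, $0.8099$ and $0.8444$, and each exceeds $1.01\,m/(m+1)$. For $m\ge6$, the minimum is attained at $0.35+1/m$ and equals
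\[
A(0)-\frac{0.7}m-\frac2{3m^2}\ge1.01-\frac6{7m}\ge1.01-\frac1{m+1}\ge1.01\,\frac m{m+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ro}]
(i) Let $\Phi$ solve the Lipschitz equation $\Phi'(t)=\sum_i\EE[(tX_i-\Phi(t))_+]$ with $\Phi(0)=0$. Put $\vartheta(t)=\Phi(t)/t$ and $\vartheta(0)=0$. Then $\vartheta$ is continuous and $\Phi'(t)=t\,r(\vartheta(t))$. The bracket in Lemma~\ref{lem:clock} equals $\int\Phi\dd p+\int p\dd\Phi=\Phi(1)$.

The function $\vartheta$ is non-decreasing. Otherwise, some $s>0$ and $b=\vartheta(s)$ satisfy $s\,r(b)=\Phi'(s)<b$. Since $\Phi'(0)=0<b$, there is a first $t\in(0,s]$ with $\Phi(t)=bt$, and $\Phi'(t)\ge b$ there. But $\Phi'(t)=t\,r(b)<b$, a contradiction.

Let $t(z)=\max\{t\in[0,1]:\vartheta(t)\le z\}$. For every $s\in[0,1]$,
\[
\Phi(1)=s\vartheta(s)+\int_s^1t\,r(\vartheta(t))\dd t=\int_0^\infty\Big[s\mathbf 1_{\{s>t(z)\}}+\frac{(t(z)^2-s^2)_+}2\,\EE[N_z]\Big]\dd z .
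\]
Integrate in $s$ against the measure of Lemma~\ref{lem:rocert}. By \eqref{eq:opt},
\[
1.6746\,\Phi(1)\ge\int_0^\infty\EE\big[A(t(z))+N_zB(t(z))\big]\dd z\ge1.01\,\frac{\mathrm{OPT}}{n+1}.
\]
The claim follows because $1.01/1.6746>0.603$.

(ii) The case $n=1$ is trivial, so let $n\ge2$ and put $c=(1+e^{-2})/2$. For a constant threshold $z$, we have $p(t)=\prod_i(1-(1-t)\Pr(X_i>z))$. As $z$ grows from $0$ to $\infty$, the integral $\int_0^1p$ moves continuously from $1/(n+1)\le1/3$ to $1$. Choose $z$ so that
\[
\int_0^1p(t)\dd t=\int_0^1e^{-2(1-t)}\dd t=1-c .
\]
Then $\int t\dd p=c$. The function $\ln p(t)+2(1-t)$ is concave and vanishes at $1$. Hence there is $t_0$ such that $(t-t_0)(p(t)-e^{-2(1-t)})\ge0$ on $(0,1]$. Integrating gives $\int tp\dd t\ge\int te^{-2(1-t)}\dd t=c/2$. By Lemma~\ref{lem:clock}, the expected reward is at least $(n+1)\,c\,(z+r(z)/2)$. Since $m/(m+1)\le\min\{1,m/2\}$ for integers $m\ge0$, formula \eqref{eq:opt} gives $\mathrm{OPT}\le(n+1)(z+r(z)/2)$.
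\end{proof}

\appendix
\section{Proofs Deferred from Section~\ref{sec:rate}}\label{app:ode}

\begin{proof}[Proof of Proposition~\ref{prop:ode}]
(i) For $b>0$, the equations \eqref{eq:ode} with $S(0)=0$ and $x(0)=b$ are equivalent to $S(w)=\int_0^w1/x$ together with
\begin{equation}\label{eq:volterra}
x(w)=\Big(b^2+2\int_0^w\chi(s)\,m_s(x)\dd s\Big)^{1/2}.
\end{equation}
Here $m_s(x)=s/S(s)$ is the harmonic mean of $x$ on $[0,s]$. Any solution is increasing. Thus $m_s(x)\le x(s)$, which gives $x'\le\chi$ and $b\le x\le\bar x$, where $\bar x(w)=b+\int_0^w\chi$.

The right side of \eqref{eq:volterra} maps the continuous functions between $b$ and $\bar x$ into themselves, and it is monotone in $x$ and in $b$. On this set, $m_s$ is Lipschitz for the supremum norm on $[0,s]$, uniformly in $s$ and locally uniformly in $b$. Since $\chi$ is integrable, Picard iteration and Gr\"onwall's inequality give a unique solution $x_b$, which depends continuously on $b$. The iterates started at the constant $b$ are monotone in $b$. Hence so is $x_b$, and \eqref{eq:volterra} shows that $x_b(1)$ is strictly increasing in $b$.

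Clearly $x_1(1)>1$. On $[0,1/2]$ we have $x_b(w)\le b+Cw$ for a constant $C$. So as $b\downarrow0$, we get $\int_0^s1/x_b\to\infty$ and $m_s(x_b)\to0$ for every $s>0$. By dominated convergence, $x_b(1)\to0$. Thus exactly one $a\in(0,1)$ has $x_a(1)=1$. Since $x_a<1$ on $[0,1)$, we have $S(w)\ge w$ and $L>1$.

(ii) The second equation in \eqref{eq:lin} says that $R(w)$ is the average of $V/x^2$ over $[0,w]$ with respect to $\mathrm dS$. The first equation is then a linear Volterra equation for $V$ with the non-negative integrable coefficient $\psi'/S\le\chi$. Picard iteration gives a unique continuous solution, with $V\ge a$, $R>0$ and $R(0)=1/a$. Put $P=xR-\theta$. Direct differentiation gives
\[
\theta'=\frac{x'P}x,\qquad R'=-\frac P{x^2S},\qquad(SP)'=\frac{Sx'\theta}x>0 .
\]
Hence $P>0$ on $(0,1]$, so $\theta'>0$, and $\theta'=O(\chi)$ because $x'\le\chi$. Finally, $R'=-\theta'/(xx'S)=-\theta'/\psi'=-u\theta'$.

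(iii) Put $y=0$ on $[0,a]$ and $y(x(w))=e^{-u(w)}$. In the variable $t=x(w)$, the equations \eqref{eq:ode} become
\[
\frac{\mathrm d}{\mathrm dt}\,h(u)=tS,\qquad\frac{\mathrm d}{\mathrm dt}\ln S=u .
\]
This is \eqref{eq:psv} on $(a,1)$ with $1+\varepsilon=L$. Since $S(0)=0$, we have $\int_a^1\ln y=-\infty$, and both sides of \eqref{eq:psv} vanish on $(0,a]$.

Conversely, let $y$ be a continuous solution. The boundary conditions force $1+\varepsilon>0$. So $y$ is non-decreasing, vanishes on some $[0,b]$, and increases strictly afterwards. Define $x(w)$ by $y(x(w))=e^{-u(w)}$, and put $S(w)=(1+\varepsilon)\exp\big(\int_{x(w)}^1\ln y\big)$. These functions satisfy \eqref{eq:ode}, with $x(0)=b$, $x(1)=1$ and $S(1)=1+\varepsilon$. Since $S(w)\ge w/x(w)$, we have $x'\le\chi$. If $b=0$, then $x(w)=O(w)$ and $S(1)\ge\int_0^11/x=\infty$, which is impossible. So $b>0$. The left side of \eqref{eq:psv} vanishes at $t=b$, which gives $S(0)=0$. By (i), we conclude that $b=a$ and $1+\varepsilon=L$.
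\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Solve \eqref{eq:ode} backward from $\tilde x(1)=1$ and $\tilde S(1)=L-\delta$. This is possible because $\psi'$ is integrable. Put
\[
D=S-\tilde S,\qquad H=\frac{x^2-\tilde x^2}2,\qquad K=\frac{2\rho}a .
\]
Then
\[
D(w)=\delta+\int_w^1\Big(\frac1{\tilde x}-\frac1x\Big),\qquad H(w)=\int_w^1\frac{\psi'D}{S\tilde S}.
\]
As long as $D>0$, these formulas give $H\ge0$, hence $\tilde x\le x$ and $D\ge\delta$. So these inequalities persist. Stop at the first point $w_\delta$ where $\tilde S=\delta^2$, or $\tilde x=a/2$, or $D=K\delta$. This happens at some $w_\delta>0$, since $\tilde S\le S-\delta$ and $S(0)=0$. We show that only the first event can occur when $\delta$ is small.

On $[w_\delta,1]$ we have $\tilde S'\ge1$, so $\tilde S(w)\ge\delta^2+w-w_\delta$. If also $w\ge1/2$, then $\tilde S\ge S-K\delta\ge1/4$. Since $\psi'/S\le\chi$, the properties of $\chi$ give
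\[
H(w)\le K\delta\int_w^1\frac\chi{\tilde S}\le C\delta\big(1+|\ln(\delta^2+w-w_\delta)|\big),
\]
with $C$ independent of $\delta$. Hence $\sup H\to0$ as $\delta\to0$, which rules out $\tilde x=a/2$. Moreover, $\int_{w_\delta}^1H^2=O(\delta^2)$.

Now consider $J=VD+R\tilde SH$, for which $J(1)=\rho\delta$. By \eqref{eq:lin}, the terms $V'D$ and $R\tilde SH'$ of $J'$ cancel. Since $R'\le0$, $\tilde S\le S$ and $\tilde x\le x$,
\[
(R\tilde S)'=R'\tilde S+\frac R{\tilde x}\ge R'S+\frac Rx=\frac V{x^3}.
\]
Expanding $1/\tilde x=(x^2-2H)^{-1/2}$ in $H$, we obtain
\[
J'\ge V\Big(\frac1x-\frac1{\tilde x}+\frac H{x^3}\Big)\ge-C'H^2
\]
for a constant $C'$. It follows that
\[
aD\le J\le\rho\delta+O(\delta^2)\qquad\text{on }[w_\delta,1].
\]
This rules out $D=K\delta$. Therefore $\tilde S(w_\delta)=\delta^2$ and $aS(w_\delta)\le\rho\delta+O(\delta^2)$. In particular, $w_\delta\le S(w_\delta)=O(\delta)$, so $x(w_\delta)=a+O(\delta)$. Finally, $w_\delta\le x(w_\delta)S(w_\delta)\le\rho\delta+O(\delta^2)$.
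\end{proof}

\end{document}
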